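# Selecting Exactly Efficient Correlated Equilibria with Finite Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a completely uncoupled learning rule, a player sees only its own actions and payoffs. We give such a rule whose long-run distribution of play converges, as the noise rate vanishes, to an exactly efficient coarse correlated equilibrium. Its set of states is finite and does not depend on the noise rate. The same result holds for correlated equilibrium. It covers every finite interdependent game, with arbitrary real payoffs, once two parameters of the rule are large enough for that game. One bounds the number of action profiles. The other bounds $1/\gamma$, where $\gamma$ is the least absolute value of a nonzero minor of the equilibrium linear program. For a fixed number of profiles the rule uses $O(\log\log(1/\gamma))$ bits of memory. This order is necessary in the worst case for every uncoupled finite-state rule, already in $4\times4$ games.

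## 1 Introduction

This paper asks whether players with finite memory, who observe nothing but their own payoffs, can learn the best correlated equilibrium of a game. The question arises in distributed control, where a designer wants good collective behavior from small devices that have no model of one another.

Rules with this information structure are called *completely uncoupled* [FY06]. No-regret rules bring the empirical distribution of play to the set of correlated equilibria, with no guarantee of efficiency [HMC00]. A second family, beginning with [You09], equips players with moods and uses rare random changes to select among outcomes. In interdependent games such rules select an efficient pure Nash equilibrium when one exists [PY12], or a welfare-maximizing action profile [MYP14].

Marden [Mar13, Mar17] extended this approach to coarse correlated equilibria by letting players repeat action sequences of length at most $w$. Theorem 1 of [Mar13] selects the best equilibrium among those that such cycles can implement. If there is none, it selects a welfare-maximizing profile. Borowski, Marden and Shamma [BMS19] replace the cycles with a common random signal, and again optimize over a finite grid of rational distributions. The recent method of [KDS26] optimizes over pure stationary approximate equilibria and uses an explicit broadcast channel.

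Refining the grid does not remove this restriction. Take an irrational $\alpha\in(1/2,1)$ and the $2\times2$ game in which $U_1(1,1)=\alpha$, $U_1(2,2)=1-\alpha$, $U_1=0$ elsewhere, and $U_2=(1-U_1)/2$. The game is strategically zero-sum, so every coarse correlated equilibrium has the irrational marginals $(1-\alpha,\alpha)$. No rational grid contains one. For every $w$, the theorem of [Mar13] selects the profile $(1,1)$, at which player 2 gains $\alpha/2$ by deviating.

Our contribution is to remove the grid while keeping the state space finite. In every interdependent game, a sufficiently large but fixed memory makes the small-noise limit an exactly efficient equilibrium, coarse or not. We need no genericity beyond interdependence, no common signal and no player labels. The error is linear in the noise rate, and the convergence time is polynomial in its inverse. We also show that the memory must depend on the payoffs, and we determine the worst-case number of bits up to a constant factor for games of fixed size. This distinguishes correlated equilibrium from the problems of [PY12, MYP14], where the number of states can be bounded in terms of the action sets alone.

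Several ingredients come from earlier work. The spread of random play through an interdependent game is from [You09, MYP14]. Treating play as communication follows [HM10, Bab12], and our channel resembles the beeping model of [CK10]. Exact sampling from unbiased random bits is the idea behind Bernoulli factories [KO94]; see [DHKN21] for its use with rejection sampling and [NPS23] for polytopes. The lower bound combines state elimination [GTH85] with covering arguments developed for equality oracles [CLV19, PSS23] and semilinear incidence problems [BCS+21].

## 2 Preliminaries

A game $G$ has players $N=\{1,\dots,n\}$ with $n\ge2$, finite action sets $\mathcal A_i$, and payoffs $U_i:\mathcal A\to[0,1)$, where $\mathcal A=\prod_i\mathcal A_i$. Write $d=|\mathcal A|$ and $W=\sum_iU_i$. We regard functions on $\mathcal A$ as row vectors.

The *incentive rows* of player $i$ for coarse correlated equilibrium are
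$$g(a)=U_i(a)-U_i(a_i',a_{-i}),\qquad a_i'\in\mathcal A_i.$$
For correlated equilibrium they are
$$g(a)=I\{a_i=a_i''\}\,\big(U_i(a)-U_i(a_i',a_{-i})\big),\qquad a_i',a_i''\in\mathcal A_i.$$
Fix either notion for the rest of the paper. The *constraint rows* are all the incentive rows together with the unit vectors $e_a$, $a\in\mathcal A$. An *equilibrium* is a vector $q$ with $\mathbf 1\cdot q=1$ and $g\cdot q\ge0$ for every constraint row $g$. It is *efficient* if it maximizes $W\cdot q$ among equilibria. The efficient equilibria form a nonempty convex set.

Let $\Lambda(G)$ be the matrix whose rows are $\mathbf 1$, $W$ and the constraint rows. The *gap* $\gamma(G)$ is the least absolute value of a nonzero $d\times d$ minor of $\Lambda(G)$. Zero minors are ignored, so **every game has a positive gap**, including degenerate games. If all payoffs are multiples of $1/D$, then $\gamma(G)\ge D^{-d}$.

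The game is played in periods $t=0,1,\dots$. In the rules we construct, a player draws its action from a distribution determined by its state. It then draws its next state from a distribution determined by its state, action and payoff. These distributions do not depend on $t$, and players randomize independently. Distances between distributions are in total variation.

## 3 Algorithm Description

The rule has a noise rate $\epsilon\in(0,1)$ and two integer parameters, $M\ge4$ and $\ell\ge1$. It is designed for games with $d\le M$ and $\gamma(G)\ge2^{-\ell}$. Informally, it works as follows.

- Players are usually content and repeat a fixed action profile.
- Occasionally a player becomes alarmed and plays at random. The resulting payoff changes alarm everyone else.
- The players then go through a fixed number of rounds. Each round transmits one bit, according to whether the next alarm comes early or late.
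- Finitely many payoff digits tell the players which constraints define an efficient equilibrium. They do not determine its probabilities.
- Those probabilities are proportional to determinants. A determinant is linear in each row, so independent unbiased roundings of the rows have exactly the right expected determinant. The players use this to accept or reject a random profile, and they become content if they accept.

### 3.1 Notation

The state of player $i$ is $x_i=[m_i,h_i,u_i,r_i,v_i]$, where

- $m_i\in\{1,\dots,8\}$ is its mood;
- $h_i\in\mathcal A_i$ is its held action;
- $u_i\in U_i(\mathcal A)$ is its payoff in the previous period;
- $r_i\in\{1,\dots,L+1\}$ is a round counter, with $r_i\le L$ in moods 2–5;
- $v_i$ is the work memory of a *routine* that lasts $L$ rounds.

In moods 7 and 8, $r_i$ and $v_i$ have fixed blank values. The number $L$ depends only on $M$ and $\ell$. Each player numbers its own actions in an arbitrary way.

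In each round the routine gives the player a *probe action*. After seeing its payoff at the profile of probe actions, the player chooses a bit to send, possibly at random. A round is *ideal* if every player learns the *outcome*, which is the maximum of the bits, and if, when the outcome is 1, one uniformly random sender of 1 learns that it was *first*. After $L$ rounds the routine returns a final action and a verdict, accept or reject.

For a list $B$ of $d-1$ rows, let $\det(v;B)$ be the determinant with first row $v$ followed by $B$. A *basis* is a list $B$ of $d-1$ constraint rows with $\det(\mathbf 1;B)>0$. It is *optimal* if

- $\det(g;B)\ge0$ for every constraint row $g$, and
- $\det(\mathbf 1;B')\le0$ whenever $B'$ is obtained from $B$ by replacing one row with $W$.

The *support* of $B$ is $\{a:\det(e_a;B)>0\}$. All these notions depend only on the signs of the minors of $\Lambda(G)$.

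### 3.2 Formal Algorithm Description

**Agent Dynamics.** A player in mood 1 chooses its action uniformly at random. In every other mood it plays $h_i$.

**State Dynamics.** The player is *disturbed* if its current payoff differs from $u_i$. Independently of everything else, its *timer rings* with probability $\epsilon^{m_i}$. To *close* a round means to pass an outcome to the routine, increase $r_i$ by one and enter mood 1.

- **Mood 1 (alarmed).** If the timer rings and $r_i\le L$, set $h_i$ to the probe action and enter mood 2. If it rings and $r_i=L+1$, set $h_i$ to the final action and enter mood 6.
- **Mood 2 (probing).** If the timer rings, choose the bit using the current payoff. Enter mood 3 if the bit is 1, and mood 4 otherwise.
- **Mood 3 (sending).** If disturbed, close with outcome 1. Otherwise, if the timer rings, close with outcome 1 as the first sender.
- **Mood 4 (listening early).** If disturbed, close with outcome 1. Otherwise, if the timer rings, enter mood 5.
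- **Mood 5 (listening late).** If disturbed, or if the timer rings, close with outcome 0.
- **Mood 6 (resting).** If the timer rings, enter mood 8 if the verdict is accept, and mood 7 otherwise.
- **Moods 7 (waiting) and 8 (content).** If disturbed, or if the timer rings, enter mood 1 with $r_i=1$ and start the routine afresh.

In every period $u_i$ is then replaced by the current payoff. Nothing else changes.

**The Routine.** Put $b=\ell+3M^2$. Unless told otherwise, a player probes its first action and sends 0.

1. *Names.* For $M$ rounds, every unnamed player sends 1. The first sender takes the number of the round as its name. The number of rounds with outcome 1 is $n$.
2. *Sizes.* For each $j,k\le M$, the player named $k$ sends 1 if it has at least $j$ actions.

The players can now list the profiles and the rows of $\Lambda(G)$ in a common order. From here on they run identical copies of one computation. To obtain a binary digit of $U_k(a)$, they probe $a$ and player $k$ sends the digit. To obtain a fair coin, player 1 sends a random bit.

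3. *Basis.* Let $\hat G$ be $G$ with payoffs truncated to $b$ binary digits. Declare a minor of $\Lambda(G)$ to be zero if the same minor of $\Lambda(\hat G)$ has absolute value at most $2^{-\ell-1}$. Otherwise give it the sign of that minor. Using these signs, find the lexicographically first optimal basis $B$ and its support.
4. *Rounding.* For each incentive row $g$ in $B$, belonging to player $k$, and each $a\in\mathcal A$, probe $a$. Player $k$ sends 1 with probability equal to the fractional part of $2^bU_k(a)$. Adding $2^{-b}$ times these bits to the truncated payoffs gives a random payoff table, drawn afresh for each $g$. Form the row $g$ from its own table, and call the resulting list $\tilde B$. Unit rows are unchanged.
5. *Lottery.* Use $M$ coins to choose a number in $\{1,\dots,2^M\}$. If it is the position of a profile $a$ in the support of $B$, accept with probability $2^{-M^2}\det(e_a;\tilde B)$, and on acceptance take $a$ as the profile of final actions. In all other cases reject, and let each player's final action be its first action.

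Idle rounds bring the total to $L$. If an instruction cannot be carried out, for instance after a transmission error, the player idles for the remaining rounds and rejects. Lemma 3 shows how to perform the computation in little memory.

## 4 Main Result

Our structural assumption is the one used in [Mar13].

**Definition 1** (Interdependence [You09]). *A game is interdependent if, for each $a\in\mathcal A$ and each nonempty proper subset $J\subset N$, some change in the actions of $J$ changes the payoff of some player outside $J$.*

In such a game every player has at least two actions, so $d\ge4$ and $n\le d$.

Let $z_a$ be the joint state in which every player $i$ is content, holds $a_i$ and remembers $U_i(a)$. A state is *stochastically stable* if its stationary probability has a positive limit as $\epsilon\to0$.

**Theorem 1.** *There is an absolute constant $C_0$, and there are constants $C,\epsilon_0>0$ depending only on $M$ and $\ell$, with the following property. Let $G$ be an interdependent game with $|\mathcal A|\le M$ and $\gamma(G)\ge2^{-\ell}$, in which all players follow the rule of Section 3. Then $G$ has an efficient equilibrium $q^*$ such that, for all $\epsilon\le\epsilon_0$:*

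*(i) Each player has at most $(2^{M^2}\ell)^{C_0}$ states, and its set of states does not depend on $\epsilon$.*

*(ii) The process has a unique stationary distribution $\mu^\epsilon$, and $|\mu^\epsilon(z_a)-q_a^*|\le C\epsilon$ for every $a$. In particular, the stochastically stable states are exactly the $z_a$ with $q^*_a>0$.*

*(iii) From any initial state, the empirical distribution of play converges almost surely to a distribution within $C\epsilon$ of $q^*$. The law of the profile $a(t)$ is within $C\epsilon$ of $q^*$ for every $t\ge C\epsilon^{-8}\log(1/\epsilon)$.*

Every interdependent game meets the hypotheses for all sufficiently large $M$ and $\ell$. Thus $\ell$ takes the place of the cycle length $w$ in [Mar13], and a finite value now gives the exact optimum. The equilibrium is carried by the weights of the stochastically stable states. It could not in general be carried by a deterministic cycle, whose frequencies are rational.

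The theorem says nothing about games that violate the two bounds. The bounds can be dispensed with if memory is allowed to grow as the noise falls.

**Corollary 1.** *There is a family of finite-state completely uncoupled rules, indexed by $\epsilon$ and using no information beyond a player's own action set, such that in every interdependent game the distance from the limiting empirical distribution to the set of efficient equilibria tends to zero with $\epsilon$.*

*Proof.* Choose $\epsilon_k\downarrow0$ so that, for $M=\ell=k$, we have $\epsilon_k\le\epsilon_0$ and $C\epsilon_k\le1/k$. Use these parameters when $\epsilon_{k+1}<\epsilon\le\epsilon_k$. Any fixed interdependent game meets the hypotheses of Theorem 1 for all large $k$. ∎

No fixed memory works for all games, even if the players have much more information. An *uncoupled rule with $K$ states* assigns to each player, as an arbitrary function of that player's whole payoff table, a randomized automaton with $K$ states and a designated initial state. The automaton draws its action according to its state. It draws its next state according to its state and the entire action profile. The *long-run distribution* is the limit of the time averages of the laws of $a(t)$. This model includes our rule and that of [Mar13], since for a given payoff table their stored payoffs take finitely many values.

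**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $\ell\ge1$, there is a finite collection of interdependent $4\times4$ games, all with $\gamma(G)\ge2^{-\ell}$, with the following property. If an uncoupled rule with $K$ states has a long-run distribution within $1/4$ of an efficient equilibrium in each of these games, then $K\ge c\,\ell^{1/8}$.*

Theorem 2 places no limit on convergence time or on how small a transition probability may be. Because the collection is finite, it also applies to any family of $K$-state rules that becomes exact as a noise rate vanishes. For fixed $M\ge16$, the two theorems therefore show that $\Theta(\log\ell)$ bits per player are necessary and sufficient for exact selection in the interdependent games with at most $M$ profiles and gap at least $2^{-\ell}$.

We prove Theorem 1 in Appendix A and Theorem 2 in Appendix B.

## 5 Conclusion

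Finite memory and payoff observations suffice to select an exactly efficient equilibrium in every interdependent game. For games of fixed size, the worst-case memory requirement is doubly logarithmic in the inverse gap.

We have not determined the best exponent of $\ell$ in the number of states, and our constants are large. Theorem 1(iii) concerns the unconditional law of play: given the recent history, the next profile is usually predictable. Finally, the rule assumes noiseless payoffs and full compliance. The obstacles posed by a noncompliant player are studied in [SM26].

## Appendix A: Proof of Theorem 1

Throughout this appendix $G$ satisfies the hypotheses of Theorem 1. We first analyze the routine when all rounds are ideal. We then show that the dynamics produce ideal rounds with high probability.

### A.1 The routine

**Lemma 1.** *An optimal basis exists. For each optimal basis $B$, the vector $q^B$ with $q^B_a=\det(e_a;B)/\det(\mathbf 1;B)$ is an efficient equilibrium.*

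*Proof.* For any basis $B$, linearity in the first row gives
$$v\cdot q^B=\frac{\det(v;B)}{\det(\mathbf 1;B)}\qquad\text{for every }v.$$
Hence $\mathbf 1\cdot q^B=1$ and $g\cdot q^B=0$ for $g\in B$. The first optimality condition says that $q^B$ is an equilibrium. Write $W=\lambda_0\mathbf 1+\sum_{g\in B}\lambda_gg$. By Cramer's rule, the second condition says that every $\lambda_g\le0$. Then $W\cdot q\le\lambda_0=W\cdot q^B$ for every equilibrium $q$.

For existence, take an optimal vertex of the equilibrium polytope and work modulo the vector $\mathbf 1$. The constraint rows that are tight at this vertex span the quotient space. By linear programming duality, their cone contains $-W$. Carathéodory's theorem gives independent tight rows whose cone contains $-W$. Extend them by tight rows to $d-1$ independent rows, and order these so that $\det(\mathbf 1;B)>0$. This is an optimal basis. ∎

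**Lemma 2.** *If all rounds are ideal, the players reach the same verdict. They accept with final profile $a$ with probability $p\,q^*_a$, where $q^*$ is an efficient equilibrium and $p\ge2^{-M-M^2-\ell}$.*

*Proof.* Step 1 assigns the names $1,\dots,n$ uniformly at random. Condition on this assignment. It only permutes the rows and columns of $\Lambda(G)$, so it does not affect the gap.

Truncation and rounding move each payoff by at most $2^{-b}$ and keep it in $[0,1]$. Each matrix entry is thus at most $M$ in absolute value and moves by at most $M2^{-b}$. Expanding the determinant shows that any $d\times d$ minor moves by at most
$$d!\cdot d\cdot M^{d}\,2^{-b}\le M^{2M+1}2^{-b}\le2^{-\ell-2}.\tag{1}$$
Every nonzero minor has absolute value at least $2^{-\ell}$. Step 3 therefore finds all signs correctly, including the zeros, and $B$ is an optimal basis of the true game.

Let $a$ be in the support of $B$. Then $\det(e_a;B)\ge2^{-\ell}$, so (1) gives $\det(e_a;\tilde B)>0$. The entries of this determinant lie in $[-1,1]$, so it is at most $M!\le2^{M^2}$. The acceptance probability in Step 5 is thus well defined.

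Each rounded payoff has the true payoff as its mean. The rows of $\tilde B$ are therefore independent, with means equal to the rows of $B$. By multilinearity,
$$\mathbf E\det(e_a;\tilde B)=\det(e_a;B).$$
So the probability of accepting with profile $a$ is
$$2^{-M-M^2}\det(\mathbf 1;B)\,q^B_a.$$
The formula also holds outside the support, where it gives zero. Now average over the names. Since $\det(\mathbf 1;B)\ge2^{-\ell}$, the total acceptance probability $p$ satisfies the stated bound. The conditional law $q^*$ is a convex combination of efficient equilibria by Lemma 1. ∎

**Lemma 3.** *Put $R=2^{M^2}\ell$. The routine can be implemented so that $L$ and the number of values of $v_i$ are at most $R^{O(1)}$, with an absolute exponent.*

*Proof.* We use the following theorem [CDL01, HAB02]: the product of a list of integers written in binary can be computed by a deterministic Turing machine whose work space is logarithmic in the length of its read-only input. The same is elementary for sums and comparisons. A composition of a fixed number of logarithmic-space computations again takes logarithmic space.

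Take as input the sizes of the action sets, the $b$-digit payoffs, the rounding bits and lottery coins once drawn, and padding of length $R$. The input has length $R^{O(1)}$. After scaling by $2^b$, all matrix entries are integers.

The matrix $\Lambda(G)$ has at most $M^2+M+2$ rows. There are therefore $R^{O(1)}$ ordered choices of $d$ rows, and each determinant has at most $M!$ terms. Step 3 is a composition of five logarithmic-space computations: list all terms, evaluate the products, form the signed sums, compare with the threshold, and search for the first optimal basis.

In the same way, the machine can compute any requested digit of the integer $X=2^{bM}\det(e_a;\tilde B)$. In Step 5 it compares $X$ with a uniformly random integer of $bM+M^2$ binary digits, and accepts if the random integer is smaller. It starts at the most significant digit, uses one coin per digit, and recomputes the digits of $X$ as needed. This gives exactly the required acceptance probability.

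The work space is $O(\log R)$, so the machine has $R^{O(1)}$ configurations and halts in $R^{O(1)}$ steps. The players simulate one step per round. They never store the payoff digits: whenever the input head visits one, they use the round to obtain it. A player stores only the machine configuration, its name, the sizes, at most $M^2$ rounding bits and the $M$ lottery coins. ∎

The components $m_i$, $h_i$ and $u_i$ together take at most $8M^2$ values, so Lemma 3 proves part (i).

### A.2 The dynamics

From now on, constants in $O(\cdot)$ depend only on $M$ and $\ell$, and $\epsilon$ is sufficiently small. We repeatedly use the following estimate.

> **Race estimate.** Suppose that in each period, until one of two events occurs, the first has conditional probability at least $\alpha$ and the second has conditional probability at most $\beta$. Then the expected wait is at most $1/\alpha$, and the second event occurs no later than the first with probability at most $\beta/\alpha$.

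Call a joint state *quiet* if all players are in mood 7 or 8 and $u_i=U_i(h)$ for every $i$, where $h$ is the profile of held actions. A quiet state persists until some timer rings.

**Lemma 4.** *From any state, the expected time to reach a quiet state is $O(\epsilon^{-6})$.*

*Proof.* Call a player *active* in moods 1–5. An uninterrupted active spell visits at most four moods for each value of the round counter. Each is left with probability at least $\epsilon^5$ per period. So the spell has expected length $O(\epsilon^{-5})$ whatever the others do, and it ends in mood 6.

We make an attempt in two phases. The first phase lasts until two consecutive periods pass with no active player. It fails if a timer in mood 6, 7 or 8 rings first. During this phase each player has at most one active spell, because leaving mood 6 would end the phase. The length of the phase is at most two plus twice the total length of these spells, so its mean is $O(\epsilon^{-5})$. Failure has probability at most $n\epsilon^6$ per period, and hence $O(\epsilon)$ in all.

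If the first phase succeeds, the same profile was played in its last two periods. Nobody is then disturbed until a timer in mood 7 or 8 rings, which we count as failure of the second phase. That phase succeeds when all players have left mood 6, and the state is then quiet. By at most $n$ applications of the race estimate, it has mean length $O(\epsilon^{-6})$ and fails with probability $O(\epsilon)$.

Each attempt thus has mean length $O(\epsilon^{-6})$ and succeeds with probability at least $1/2$, from any state. Repeating after each failure proves the lemma. ∎

**Lemma 5.** *When the process leaves any quiet state, the next quiet state is $z_a$ with probability $p\,q_a^*+O(\epsilon)$, for each $a\in\mathcal A$.*

*Proof.* We first show that alarms spread quickly. Suppose that in period $t$ a nonempty proper subset $J$ of players is in mood 1, and all others are in moods 3, 4, 5, 7 or 8. The others repeat their actions from period $t-1$. Apply interdependence at $a(t-1)$. With probability at least $1/M$, the random actions of $J$ disturb a player outside $J$, who then enters mood 1. Some timer rings with probability at most $n\epsilon$. By at most $n$ applications of the race estimate, all players reach mood 1 before any further timer rings, except with probability $O(\epsilon)$. Call this a *wave*.

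On leaving a quiet state, a wave brings everyone to mood 1 with $r_i=1$. Now suppose that everyone is in mood 1 with the same counter $r\le L$. By the race estimate, each of the following assertions fails with conditional probability $O(\epsilon)$.

(a) All players leave mood 1 before any mood 2 timer rings. From then on, the probe profile is played.

(b) All players leave mood 2 before any mood 3 or mood 4 timer rings. Each therefore chooses its bit from its payoff at the probe profile, and nobody in mood 3 or 4 is disturbed meanwhile.

(c) If some player is in mood 3, the next ring is that of a single mood 3 timer. Indeed, a mood 3 ring has probability at least $\epsilon^3$ per period, while a mood 4 ring or two simultaneous rings have probability $O(\epsilon^4)$. By symmetry the player whose timer rings is uniform among the senders of 1. A wave follows, in which everyone else closes the round with outcome 1 and nobody else is first.

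(d) If no player is in mood 3, all players reach mood 5 before any mood 5 timer rings. When one does ring, a wave follows and everyone closes the round with outcome 0.

So the round can be coupled with an ideal round except with probability $O(\epsilon)$. It ends with everyone in mood 1 and counter $r+1$. Since $L$ does not depend on $\epsilon$, all $L$ rounds can be coupled with ideal ones except with probability $O(\epsilon)$.

Finally, except with probability $O(\epsilon)$, all players enter mood 6 before any leaves it, and all leave it before any mood 7 or mood 8 timer rings. The resulting state is the first quiet state since the departure. It is $z_a$ exactly when the routine accepted with profile $a$. Lemma 2 completes the proof. ∎

### A.3 Proof of parts (ii) and (iii)

Choose $a^\circ$ with $q^*_{a^\circ}\ge1/M$ and put $z^\circ=z_{a^\circ}$. By Lemma 5, after any quiet state the next one is $z^\circ$ with probability at least $p/(2M)$. With Lemma 4, this shows that $z^\circ$ is reachable from every state. Hence $\mu^\epsilon$ is unique.

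Consider the chain of successive quiet states, with one step for each departure and return. By Lemma 5 its stationary law $\pi$ satisfies $\pi(z_a)=pq_a^*+O(\epsilon)$. The mean holding time at each $z_a$ is
$$H=\frac1{1-(1-\epsilon^8)^n}\ge\frac{\epsilon^{-8}}n.$$
Every other quiet state has a player in mood 7, so its mean holding time is at most $\epsilon^{-7}$. By Lemma 4, the mean time between quiet states is $O(\epsilon^{-6})$. The renewal-reward formula gives
$$\mu^\epsilon(z_a)=\frac{\pi(z_a)H}{H\sum_{a'}\pi(z_{a'})+O(\epsilon^{-7})}=\frac{pq_a^*+O(\epsilon)}{p+O(\epsilon)}=q_a^*+O(\epsilon).$$
All other states therefore have total mass $O(\epsilon)$. This proves (ii).

The profile $a$ is played at $z_a$, so the stationary law of play is within $O(\epsilon)$ of $q^*$. The ergodic theorem for finite chains gives the first claim of (iii).

For the second claim, each step of the chain of quiet states takes expected time $O(\epsilon^{-8})$. So there is an integer $T=O(\epsilon^{-8})$ that bounds the expected hitting time of $z^\circ$ from every state. With probability at least $1/2$, the process hits $z^\circ$ by time $2T$. It then stays there until time $2T$ with probability at least $(1-\epsilon^8)^{2nT}$, which is bounded below independently of $\epsilon$. Thus every row of the $2T$-step transition matrix gives $z^\circ$ mass at least some $c_1=c_1(M,\ell)>0$. By Doeblin's coupling, the law of the state at time $t$ is within $(1-c_1)^{\lfloor t/2T\rfloor}$ of $\mu^\epsilon$. This proves (iii). ∎

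## Appendix B: Proof of Theorem 2

We construct games whose efficient equilibria reveal whether a point, known to one player, lies on a line, known to the other. We then show that small automata cannot decide this. Constants in this appendix are absolute. We may assume that $\ell$ is large, since small values are covered by decreasing $c$.

### B.1 The games

Put $m=\lfloor2^{\ell/32}/4\rfloor$ and write $[m]=\{1,\dots,m\}$. We use the configuration of Elekes [Ele02]. Let $X=[m]\times[2m^2]$ be the set of points $(x,y)$. Let $Y$ be the set of lines $y=sx+k$ with $s\in[m]$ and $k\in[m^2]$. Then $|X|+|Y|=3m^3$, and the set $I\subset X\times Y$ of incident pairs has $m^4$ elements.

Given a point, a line and a choice of sign, put
$$\xi=\frac xm,\qquad\eta=\frac y{2m^2},\qquad\sigma=\frac s{2m},\qquad\rho=\frac{k\pm1/2}{2m^2}.$$
All four numbers lie in $(0,1]$. The game $G^\pm$ has the following payoffs, divided by 4.

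| | $C_1$ | $C_2$ | $C_3$ | $C_4$ |
|---|---|---|---|---|
| $R_0$ | $2-\xi,\ 0$ | $3-\xi,\ 0$ | $3-\xi,\ 0$ | $2+\eta,\ 0$ |
| $R_1$ | $2,\ 2$ | $2,\ 2+\sigma$ | $0,\ 0$ | $0,\ 0$ |
| $R_2$ | $2,\ 2$ | $0,\ 0$ | $2,\ 2+\sigma$ | $0,\ 0$ |
| $R_3$ | $0,\ 0$ | $0,\ 0$ | $0,\ 0$ | $2+\eta,\ 2-\rho$ |

The row player's payoffs depend only on the point. The column player's depend only on the line and the sign. No row of $U_1$ and no column of $U_2$ is constant, so the game is interdependent. Its payoffs are multiples of $1/(16m^2)$, so $\gamma(G^\pm)\ge(4m)^{-32}\ge2^{-\ell}$. These games form our collection. Let $a^*=(R_3,C_4)$.

**Lemma 6.** *For either equilibrium notion, every efficient $q$ has $q_{a^*}=1$ if $\eta-\rho>\sigma\xi$, and $q_{a^*}=0$ if $\eta-\rho<\sigma\xi$.*

*Proof.* We work with the undivided payoffs. The profile $a^*$ is a Nash equilibrium with welfare $4+\eta-\rho$.

Next, put mass $(1-\xi)/2$ on each of $(R_1,C_1)$ and $(R_2,C_1)$, and mass $\xi/2$ on each of $(R_1,C_2)$ and $(R_2,C_3)$. This is a correlated equilibrium. The row player earns 2 by obeying, earns $(1-\xi)(2-\xi)+\xi(3-\xi)=2$ by switching to $R_0$, and earns at most 2 from any other switch. The column player, when told $C_1$, earns 2 by obeying and at most $(2+\sigma)/2$ by switching. When told $C_2$ or $C_3$, it receives its largest payoff. The welfare is $4+\sigma\xi$.

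Define
$$V(a)=W(a)+\sigma\big(U_1(a)-U_1(R_0,a_2)\big).$$
Every equilibrium $q$ of either kind satisfies $W\cdot q\le V\cdot q$. From the table, $V(a^*)=4+\eta-\rho$ and $V(a)\le4+\sigma\xi$ for all $a\ne a^*$. An efficient $q$ therefore satisfies
$$\max\{4+\eta-\rho,\ 4+\sigma\xi\}\le W\cdot q\le q_{a^*}(4+\eta-\rho)+(1-q_{a^*})(4+\sigma\xi),$$
and the lemma follows. ∎

Since
$$\eta-\rho-\sigma\xi=\frac{y-sx-k\mp1/2}{2m^2},$$
one of the two cases always holds. The point lies on the line exactly when efficient equilibria give $a^*$ mass 1 in $G^-$ and mass 0 in $G^+$.

### B.2 Long-run play as a computation without subtraction

Fix a rule as in the theorem, and let $Q=K^2$ be the number of joint states. The long-run probability of $a^*$ is at least $3/4$ in the first case of Lemma 6 and at most $1/4$ in the second.

Stop the process after each period with probability $\theta$. Let $f$ be the probability that the last profile played is $a^*$. As $\theta\to0$, $f$ tends to the long-run probability of $a^*$. There are finitely many games, so one $\theta\in(0,1)$ gives $f>2/3$ in the first case and $f<1/3$ in the second, in all of them.

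For fixed $\theta$, $f$ is continuous in the action and transition probabilities of the automata. Mix all of these with the uniform distribution, using one sufficiently small weight. The strict inequalities persist, and all the probabilities become positive. Thus the odds $f/(1-f)$ exceed 2 in the first case and are below $1/2$ in the second.

Fix the sign. A *product function* on $X\times Y$ is a positive function of the point multiplied by a positive function of the line. The stopped process is a Markov chain with $Q$ transient states and two absorbing states, "yes" and "no", which record whether the last profile was $a^*$. Each transition probability $P(u,v)$ out of a transient state is a sum of at most 16 product functions, one for each action profile.

As in [GTH85], eliminate a transient state $z$ other than the initial state $o$ by setting
$$P'(u,v)=P(u,v)+\frac{P(u,z)P(z,v)}{\sum_{v'\ne z}P(z,v')}\tag{2}$$
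for all remaining $u,v$ with $u$ transient. This is the chain observed only outside $z$, so absorption probabilities are unchanged. After $Q-1$ eliminations,
$$\frac f{1-f}=\frac{P(o,\text{yes})}{P(o,\text{no})}.$$
The odds are therefore computed from product functions by multiplications, divisions and $O(Q^3)$ additions. Every intermediate quantity is positive.

### B.3 Covering the incidences

A subset of $X\times Y$ is *blocky* if it has the form $\bigcup_jX_j\times Y_j$, with the $X_j$ pairwise disjoint and the $Y_j$ pairwise disjoint. An intersection of blocky sets is blocky. Put $\lambda=\lceil\log_2(3m^3)\rceil+1$.

**Lemma 7.** *For a product function $F$ and a constant $\tau>0$, each of the sets $\{F<\tau\}$, $\{F>\tau\}$ and $\{F\ge\tau\}$ is a union of at most $\lambda$ blocky sets.*

*Proof.* Each condition compares a function of the point with a function of the line. Replace the at most $3m^3$ values of these functions by their ranks, written with $\lambda-1$ binary digits. Equality defines a blocky set. For a strict inequality, fix the first position at which the two ranks differ. The corresponding pairs form a blocky set, with blocks indexed by the common prefix. ∎

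We follow the computation of Section B.2 while maintaining a cover of $X\times Y$ by blocky sets. Initially the cover consists of $X\times Y$ alone. Say that a quantity has *error* $E$ if, on each set of the cover, it is within a factor $e^E$ of some product function. The product function may depend on the set. Refining the cover does not increase errors, and errors add under multiplication and division.

**Lemma 8.** *Let $J\ge2$ be even. If two quantities have error $E$, the cover can be refined so that their sum has error $E+2/J$, while the number of sets grows by a factor of at most $J\lambda^2$.*

*Proof.* On one set of the cover, let $F$ and $F'$ be the approximating product functions. The true sum is within a factor $e^E$ of $F+F'$. Split the set according to which interval $[(j-1)/J,\,j/J)$ contains $\zeta=F/(F+F')$. Each part is defined by at most two comparisons of the product function $F/F'$ with constants. By Lemma 7 it is a union of at most $\lambda^2$ blocky sets.

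If $j>J/2$, then $F+F'=F/\zeta$, and $\zeta$ is within a factor $1+2/J$ of a constant on that part. If $j\le J/2$, the same holds for $1-\zeta$, and $F+F'=F'/(1-\zeta)$. ∎

Take $J=8\cdot3^Q(Q+16)$ and apply Lemma 8 at every addition. The initial transition probabilities have error at most $15\cdot2/J$. An elimination (2) turns error $E$ into error at most $3E+(Q+1)\cdot2/J$. After all eliminations the error is at most
$$3^Q(Q+16)\cdot\frac2J=\frac14.$$
The odds therefore have error at most $1/2$. Since $e^{1/2}<2$, the product function approximating the odds exceeds 1 in the first case of Lemma 6 and is below 1 in the second.

Carry this out for $G^-$ and then for $G^+$, continuing to refine the same cover. On each set of the final cover, membership in $I$ is decided by comparing two product functions with 1. By Lemma 7, $I$ is a union of at most
$$(J\lambda^2)^{O(Q^3)}$$
blocky sets.

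Two distinct points lie on at most one common line. In a blocky subset of $I$, every nonempty block thus has a single point or a single line. Such a set has at most $|X|+|Y|=3m^3$ elements, so at least $m/3$ of them are needed to cover $I$.

Now $\log m=\Theta(\ell)$, $\log J=O(Q)$ and $\lambda=O(\ell)$. Taking logarithms gives
$$\ell=O\big(Q^3(Q+\log\ell)\big).$$
Either $Q\ge\ell^{1/4}$, or $Q+\log\ell=O(\ell^{1/4})$ and the last bound gives $Q=\Omega(\ell^{1/4})$. In both cases $K=\sqrt Q=\Omega(\ell^{1/8})$. ∎
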